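# A Dichotomy for the Parameterized Complexity of Cascading Portfolio Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

A cascading schedule runs the algorithms of a portfolio in a fixed order until one of them succeeds. Eiben, Ganian, Kanj and Szeider (NeurIPS 2019) proved that finding an optimal schedule for a set of tests is fixed-parameter tractable in the treewidth of the failure graph, with running time $\mathcal O^*(4^{\mathrm{tw}}\mathrm{tw}^{\mathrm{tw}})$.

We determine which subgraph-monotone parameters can replace treewidth in this theorem. A parameter $p$ can do so if there is a single $\delta>0$ such that every bipartite graph $G$ has at most $g(p(G))\,|V(G)|^{2-\delta}$ edges, for some function $g$. Under a circuit version of $\mathrm{FPT}\ne\mathrm W[2]$, no other monotone parameter can. We also reduce the running time to $\mathcal O^*(2^d)$, where $d\le\mathrm{tw}$ is the degeneracy, and show that the base 2 is optimal under SETH. The dichotomy rests on a bound for the number of maximal bicliques in graphs of subquadratic density, and on a reduction that embeds DOMINATING SET into an arbitrary dense failure graph.

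## 1 Introduction

A simple way to combine several algorithms for a task is to try them one after another. The order matters, since an input incurs the cost of every attempt up to the first successful one. In CASCADING PORTFOLIO SCHEDULING (CPS), the outcome and cost of each algorithm are known on a set of tests, and the goal is an order of least total cost. Streeter [19] used this model to speed up image classification. The problem is NP-hard, and its unit-cost case is MIN SUM SET COVER [9].

Eiben, Ganian, Kanj and Szeider [7] studied CPS through its *failure graph*, which joins each algorithm to the tests on which it fails. Their main theorem states that CPS is fixed-parameter tractable in the treewidth of this graph, with a stated running time of $\mathcal O^*(4^{\mathrm{tw}}\mathrm{tw}^{\mathrm{tw}})$. They gave separate algorithms for the two failure degrees and for the success cover number. We know of no later improvement of these results. Recent parameterized work on min sum covering [1, 20] concerns unit costs and other parameters.

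The degrees, the cover number and the treewidth of the failure graph are all *monotone*: they do not grow when an algorithm or a test is removed, or when a failure becomes a success. We ask which monotone parameters make CPS tractable.

**Contribution.** As in [7], CPS[*parm*] denotes the problem with parameter *parm*. Our first result concerns the running time.

(1) CPS can be solved in time $\mathcal O^*(2^d)$, where $d$ is the degeneracy of the failure graph. Under SETH the base is optimal, even for treewidth (Theorem 3 and Proposition 5).

The algorithm is a dynamic program with one state for each maximal biclique of the failure graph. Result (1) then follows from a known count of these bicliques, which goes back to Eppstein [8]; see also [16].

Going further needs a different count. Prisner [18] characterized the hereditary classes with polynomially many maximal bicliques, but the degree of his polynomial grows with the excluded subgraph, so it does not give a fixed-parameter bound. We introduce the *soft biclique numbers* $\kappa_1\ge\kappa_2\ge\cdots$ and prove a fixed-parameter bound for each of them. Already $\kappa_2$ is bounded on graphs whose degeneracy is of the order of the square root of their number of vertices.

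(2) For every fixed $b$ and $\varepsilon>0$, CPS can be solved in time $\mathcal O^*((2+\varepsilon)^{\kappa_b})$ (Theorem 6).

Our main result is that these parameters account for every tractable case.

(3) For a monotone parameter $p$ of the failure graph, CPS can be solved in time $f(p)\,|\mathcal I|^{\mathcal O(1)}$ if and only if some $\kappa_b$ is bounded by a function of $p$. Equivalently, $|E(G)|\le g(p(G))\,|V(G)|^{2-\delta}$ for some function $g$ and some fixed $\delta>0$ (Theorem 10).

The algorithmic direction is unconditional. The converse assumes a circuit version of $\mathrm{FPT}\neq\mathrm W[2]$, stated in Section 2. The form of the result is inspired by the classification of first-order model checking on subgraph-closed classes [6, 12]. A short argument also classifies the monotone parameters of the success graph. Table 1 lists the results.

| Parameter $k$ | Eiben et al. [7] | This paper | Reference |
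|---|---|---|---|
| Failure treewidth | $\mathcal O^*(4^kk^k)$ | $\mathcal O^*(2^k)$ | Theorem 3 |
| Failure degeneracy | – | $\mathcal O^*(2^k)$ | Theorem 3 |
| $\kappa_b$, for fixed $b$ | – | $\mathcal O^*((2+\varepsilon)^k)$ | Theorem 6 |
| Failure biclique number, with an excluded induced bipartite graph | – | FPT | Corollary 9 |
| Failure biclique number | – | W[2]-hard (randomized) | Corollary 15 |
| Any monotone failure parameter | – | dichotomy | Theorem 10 |
| Any monotone success parameter | – | dichotomy | Theorem 16 |

Table 1: Earlier and new results for CPS.

## 2 Preliminaries

**Problem Definition.** An instance $\mathcal I$ has $m$ algorithms $\mathcal A$, $n$ tests $T$, nonnegative integer costs $\mathrm{cost}(\alpha,t)$, and a relation $S\subseteq\mathcal A\times T$. We say that $\alpha$ *solves* $t$ if $(\alpha,t)\in S$, and that it *fails on* $t$ otherwise. Every test is assumed to be solved by some algorithm.

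A *schedule* is a sequence of distinct algorithms. It is *valid* if its members together solve all tests. Each test pays for the algorithms of the schedule up to and including the first one that solves it. The task is to find a valid schedule of least total cost. We denote this cost by $\mathrm{opt}(\mathcal I)$.

All our lower bounds use only the costs 0 and 1. If positive costs are required, replace each cost $c$ by $(mn+1)c+1$. The old optimum is recovered by dividing the new one by $mn+1$ and rounding down.

**Parameterized Complexity.** We use the standard notions of [5]. The notation $\mathcal O^*$ hides factors polynomial in the input length $|\mathcal I|$. ETH and SETH are the Exponential Time Hypothesis and its strong form. DOMINATING SET, parameterized by the solution size, is W[2]-complete [5].

A monotone parameter need not be computable, and it may admit dense graphs only at widely separated sizes. To treat all such parameters, we use a version of $\mathrm{FPT}\ne\mathrm W[2]$ that concerns circuits and all large input sizes.

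**Hypothesis DS.** *For every $a$ there is a $k$ such that, for all sufficiently large $h$, no Boolean circuit of size $h^a$ decides whether an $h$-vertex graph has a dominating set of size at most $k$.*

This follows from the corresponding version of ETH, which says that for some $\gamma>0$ and all large $\nu$, 3-SAT on $\nu$ variables needs circuits of size $2^{\gamma\nu}$. We recall the standard reduction (cf. [17]).

Let $\nu=k\lfloor\frac12\log_2h\rfloor$ and split the variables into $k$ equal blocks. For each block, create a clique on its at most $\sqrt h$ assignments, and a guard vertex adjacent to exactly this clique. For each of the $\mathcal O(\nu^3)$ possible clauses, create a vertex. Join it to the assignments that satisfy it, or to all assignments if the clause is absent from the formula. Duplicate a guard until there are $h$ vertices.

This graph has a dominating set of size at most $k$ exactly when the formula is satisfiable. A circuit of size $h^a$ therefore gives a 3-SAT circuit of size $h^a+\mathcal O(h^2)$. For $k>2(a+2)/\gamma$ and large $h$, this is less than $(\sqrt h/2)^{\gamma k}\le2^{\gamma\nu}$.

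**Problem Parameters.** Bipartite graphs have two distinguished sides, which we call algorithms and tests. The *failure graph* $G_{\mathcal I}$ has edge set $(\mathcal A\times T)\setminus S$, and the *success graph* has edge set $S$. Their vertex cover numbers are $\mathrm{cov}_f$ and $\mathrm{cov}_s$. A *parameter* is an isomorphism-invariant map from bipartite graphs to $\mathbb N$. It is *monotone* if deleting vertices or edges never increases it.

The *degeneracy* $d(G)$ is the least $d$ such that every nonempty subgraph has a vertex of degree at most $d$. It is at most the treewidth, the vertex cover number, and the maximum degree on either side. The *biclique number* $\beta(G)$ is the largest $s$ such that $K_{s,s}$ is a subgraph of $G$.

For nonempty sets $X$ of algorithms and $Y$ of tests, let $\rho(X,Y)=e(X,Y)/(|X||Y|)$ be the density of edges between them. For an integer $b\ge1$, the *soft biclique number* $\kappa_b(G)$ is the least positive integer $k$ such that

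$$\min\{|X|,|Y|\}\cdot\rho(X,Y)^b\le k\qquad\text{for all such }X,Y.$$

Any pair $(X,Y)$ can be *balanced* without lowering its density: in the larger set, keep the $\min\{|X|,|Y|\}$ vertices with the most neighbors in the other set. Hence it suffices to check the definition when $|X|=|Y|$.

Each $\kappa_b$ is monotone. A $d$-degenerate graph on $2s$ vertices has at most $2ds$ edges, so

$$\beta\le\cdots\le\kappa_2\le\kappa_1\le\max\{1,2d\}.$$

For an instance, $d$, $\beta$ and $\kappa_b$ always refer to the failure graph.

## 3 Results for Degeneracy and Cover Numbers

Let $G$ be a bipartite graph with sides $\mathcal A$ and $T$, and write $F(v)$ for the neighborhood of $v$. For $X\subseteq\mathcal A$, define the *residual set*

$$R(X)=\bigcap_{\alpha\in X}F(\alpha),\qquad R(\emptyset)=T.$$

In a failure graph, $R(X)$ consists of the tests that $X$ leaves unsolved. Let $\lambda(G)$ be the number of distinct residual sets.

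All our upper bounds use the same algorithm. It is the subset dynamic program of [7, Proposition 1], in the style of Held and Karp [13], with subsets merged when they have the same residual set. It needs neither a decomposition nor the value of any parameter.

**Lemma 1.** *An optimal schedule can be found with $\mathcal O(\lambda(G_{\mathcal I})\cdot mn)$ arithmetic operations.*

*Proof.* The cost of a valid schedule $(\alpha_1,\dots,\alpha_q)$ is

$$\sum_{i=1}^q\ \sum_{t\in R(\{\alpha_1,\dots,\alpha_{i-1}\})}\mathrm{cost}(\alpha_i,t).$$

If $\alpha_i$ solves no new test, deleting it removes one nonnegative term of the outer sum and leaves the others unchanged. So some optimal schedule solves a new test at every step.

Form a digraph on the residual sets. For each residual set $R$ and each $\alpha$ with $R\not\subseteq F(\alpha)$, add an arc from $R$ to $R\cap F(\alpha)$ with label $\alpha$ and weight $\sum_{t\in R}\mathrm{cost}(\alpha,t)$. The digraph is acyclic. No label repeats along a path, because all sets reached after an arc labeled $\alpha$ lie in $F(\alpha)$. The paths from $T$ to $\emptyset$ therefore correspond to the valid schedules that solve a new test at every step, and the weight of a path equals the cost of its schedule.

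We generate the digraph by a search from $T$, storing the sets in a binary trie. Each pair $(R,\alpha)$ takes $\mathcal O(n)$ operations. A shortest path is then found with a linear number of operations. ∎

The next lemma collects standard facts about maximal bicliques, which are also known as formal concepts [11]. For a vertex $v$, let $G_v$ be the subgraph induced by $F(v)$ together with all vertices other than $v$ on the side of $v$.

**Lemma 2.** *Exchanging the sides of $G$ does not change $\lambda(G)$. Moreover, $\lambda(G)\le2^{\min\{m,n\}}$, and every vertex $v$ satisfies*

$$\lambda(G)\le\lambda(G-v)+\lambda(G_v).$$

*Proof.* Consider the inclusion-maximal pairs $(X,Y)$ with $X\times Y\subseteq E(G)$, where either set may be empty. These are exactly the pairs in which $Y$ is a residual set and $X=\{\alpha:Y\subseteq F(\alpha)\}$. So $\lambda(G)$ counts these pairs, which proves the symmetry and the first bound.

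For the second bound we may assume that $v$ is a test. A residual set that avoids $v$ is a residual set of $G-v$. If $v\in R(X)$, then $X\subseteq F(v)$, and $R(X)\setminus\{v\}$ is a residual set of $G_v$. Both correspondences are injective. ∎

**Theorem 3.** CPS[*failure degeneracy*] *can be solved with $\mathcal O(2^d(m+n)mn)$ arithmetic operations. In particular, CPS can be solved in time $\mathcal O^*(2^k)$ when $k$ is the failure treewidth, the failure cover number, or the maximum degree on either side of the failure graph.*

*Proof.* If $v$ has degree at most $d$, Lemma 2 gives $\lambda(G)\le\lambda(G-v)+2^d$. Deleting such vertices one at a time gives $\lambda(G)\le1+2^d(m+n)$. Apply Lemma 1. ∎

**Proposition 4.** CPS[*success cover number*] *can be solved in time $\mathcal O^*(2^{\mathrm{cov}_s})$.*

*Proof.* For a test $v$, the map $R\mapsto R\setminus\{v\}$ is at most two-to-one, so $\lambda(G)\le2\lambda(G-v)$. By symmetry, the same holds when $v$ is an algorithm. Deleting a vertex cover of the success graph leaves a complete bipartite failure graph, which has one residual set. Hence $\lambda(G_{\mathcal I})\le2^{\mathrm{cov}_s}$. ∎

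**Proposition 5.** *Let $k$ be any of $d$, $\kappa_b$, $\mathrm{cov}_f$, $\mathrm{cov}_s$ and the failure treewidth. Under SETH, CPS cannot be solved in time $\mathcal O^*((2-\varepsilon)^k)$ for any $\varepsilon>0$.*

*Proof.* Cygan et al. [4] showed that under SETH, for each $\varepsilon>0$ there is an $r$ such that HITTING SET with $h$ elements and sets of size at most $r$ cannot be solved in time $\mathcal O^*((2-\varepsilon)^h)$.

Take such an instance, with all sets nonempty. Create $h+1$ tests for each set, and one further test $t_0$. Each element becomes an algorithm that solves the tests of the sets containing it. It costs 1 on $t_0$ and 0 elsewhere. A further algorithm $z$ solves all tests. It costs 0 on $t_0$ and 1 elsewhere.

Every valid schedule contains $z$. If $X$ is the set of elements preceding $z$, the cost is $|X|$ plus $h+1$ for each set missed by $X$. So the optimum is the minimum size of a hitting set. Each listed parameter is at most $m=h+1$. ∎

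## 4 Results for Soft Biclique Numbers

We now allow failure graphs with far more than linearly many edges.

**Theorem 6.** *For every integer $b\ge1$ and every $0<\varepsilon\le1$, the algorithm of Lemma 1 uses*

$$\mathcal O\big((2+\varepsilon)^{\kappa_b}\,(mn)^{1+4b/\varepsilon}\big)$$

*arithmetic operations. Hence* CPS[$\kappa_b$] *is in FPT for every fixed $b$.*

The proof applies Lemma 2 to a vertex on the *smaller* side of the graph. If that side has $j$ vertices, the branch $G_v$ shrinks the other side to at most a fraction $(\kappa_b/j)^{1/b}$ of its size. When size is measured by a power of $mn$ larger than $b$, the relative contributions of these branches form a convergent series in $j$.

**Lemma 7.** *Let $G$ have sides of sizes $m,n\ge0$, and let $k\ge\kappa_b(G)$ be an integer. For every real $r>1$,*

$$\lambda(G)\le1+2^k\,e^{k/(r-1)}\,(mn)^{br}.$$

*Proof.* Put $x_j=\min\{1,(k/j)^r\}$ and $\pi(s)=\prod_{j=1}^s(1+x_j)$, with $\pi(0)=1$. We prove by induction on $m+n$ that

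$$\lambda(G)\le1+\pi(\min\{m,n\})\,(mn)^{br}.$$

If a side is empty, then $\lambda(G)=1$. Otherwise we may assume $1\le n\le m$, since $\lambda$ and $\kappa_b$ are both symmetric in the two sides.

Let $v$ be a test of minimum degree $D$. Then $D/m\le\rho(\mathcal A,T)\le1$, and $n\,\rho(\mathcal A,T)^b\le k$. It follows that $D^{br}\le x_nm^{br}$.

The graph $G-v$ has sides of sizes $m$ and $n-1$, and $G_v$ has sides of sizes $D$ and $n-1$. Both satisfy $\kappa_b\le k$. As $\pi$ is nondecreasing, Lemma 2 and the induction hypothesis give

$$
\begin{aligned}
\lambda(G)&\le2+\pi(n-1)\,(m^{br}+D^{br})\,(n-1)^{br}\\
&\le2+\pi(n)\,(m(n-1))^{br}\\
&\le1+\pi(n)\,(mn)^{br}.
\end{aligned}
$$

The last step uses $\pi(n)\ge1$ and $(mn)^{br}-(m(n-1))^{br}\ge1$. This completes the induction. Finally, for every $s$,

$$\pi(s)\le2^k\exp\Big(\sum_{j>k}(k/j)^r\Big)\le2^k\exp\Big(\int_k^\infty(k/y)^r\,dy\Big)=2^ke^{k/(r-1)}.\qquad∎$$

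*Proof of Theorem 6.* Take $k=\kappa_b$ and $r=1+3/\varepsilon\le4/\varepsilon$ in Lemma 7. For $0<\varepsilon\le1$ we have $2e^{\varepsilon/3}\le2+\varepsilon$. Now apply Lemma 1. ∎

The following observation lets us combine Theorem 6 with extremal bounds on the number of edges.

**Lemma 8.** *Let $L$ be a positive integer. If every induced subgraph of $G$ on $\nu$ vertices has at most $L\nu^{2-1/b}$ edges, for all $\nu$, then $\kappa_b(G)\le(4L)^b$.*

*Proof.* If $|X|=|Y|=s$, then $\rho(X,Y)\le4Ls^{-1/b}$, and so $s\,\rho(X,Y)^b\le(4L)^b$. ∎

For example, the incidence graph of a projective plane of order $q$ has degeneracy $q+1$. It has no 4-cycle, so its $\nu$-vertex subgraphs have at most $\nu^{3/2}$ edges, and $\kappa_2\le16$. More generally, excluding any one pattern allows treewidth to be replaced by the biclique number.

**Corollary 9.** *For every fixed bipartite graph $J$,* CPS[*failure biclique number*] *is in FPT on instances whose failure graph has no induced copy of $J$.*

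*Proof.* Let $J$ have nonempty sides $J_1,J_2$, adding isolated vertices if necessary, and let $b\ge1$ bound the degrees in $J_2$. Hunter, Milojević, Sudakov and Tomon [14, Theorem 1.2] proved that a $\nu$-vertex graph with no $K_{s,s}$ subgraph and no induced copy of $J$ has at most

$$(4|J_1||J_2|s)^{4|V(J)|+10}\,\nu^{2-1/b}$$

edges. Taking $s=\beta+1$, Lemma 8 bounds $\kappa_b$ by a polynomial in $\beta$. Apply Theorem 6. ∎

In related work on these classes, Bourneuf et al. [2] cover all bicliques by polynomially many dense subgraphs. Their argument uses bounded VC-dimension, whereas Lemma 7 uses only edge counts.

## 5 Results for Monotone Parameters

We classify the monotone parameters of the failure graph first, and then those of the success graph.

### 5.1 Using the Failure Graph

**Theorem 10.** *Assume Hypothesis DS. For every monotone parameter $p$, the following are equivalent.*

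- *(a) CPS can be solved in time $f(p(G_{\mathcal I}))\cdot|\mathcal I|^{\mathcal O(1)}$ for some function $f$.*
- *(b) There are $\delta>0$ and a function $g$ such that $|E(G)|\le g(p(G))\,|V(G)|^{2-\delta}$ for every bipartite graph $G$.*
- *(c) There are $b\ge1$ and a function $g'$ such that $\kappa_b(G)\le g'(p(G))$ for every bipartite graph $G$.*

*The implications (b) ⇒ (c) ⇒ (a) need no hypothesis, and they preserve computability of the functions.*

**Proof Strategy.** Section 4 supplies the positive implications. If (b) fails, then for every $\delta>0$ there are arbitrarily large graphs with $N$ vertices on each side, at least $N^{2-\delta}$ edges, and $p$ bounded in terms of $\delta$. We know nothing else about such a *host* graph. Monotonicity allows us to delete its edges but not to add any.

The difficulty is that the host's missing edges create successes that we do not control. We deal with them by giving the tests random colors. Up to a small additive error, the host then multiplies the intended score of a set of algorithms by a nonnegative factor. We arrange that only small dominating sets have a negative score, and that their factor is large enough to outweigh the error.

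**Lemma 11.** *Let $1\le k<h$. Let $B$ be a bipartite graph with $N\ge(4h)^{12}$ vertices on each side and at least $N^{2-1/(8k+16)}$ edges. There is a randomized algorithm, running in time $N^{\mathcal O(1)}$, that takes $B$, $k$ and a graph $H$ on $[h]$, and returns an instance $\mathcal I$ and an integer $\theta$ such that:*

1. *$G_{\mathcal I}$ is a subgraph of $B$, and all costs are 0 or 1.*
2. *The random choices do not depend on $H$. With probability at least $9/10$, the following holds for all $H$ simultaneously: $\mathrm{opt}(\mathcal I)<\theta$ if and only if $H$ has a dominating set of size at most $k$.*

*Proof.* Let $P$ be the algorithm side of $B$ and $Q$ its test side. For $X\subseteq P$, let $Q_X$ be the set of common neighbors of $X$ in $B$, with $Q_\emptyset=Q$. We first select the algorithms by dependent random choice [10].

**Claim 12.** *In time $N^{\mathcal O(1)}$ one can choose $h+1$ vertices of $P$ such that, with probability at least $0.95$, every set $X$ of at most $k$ of them has $|Q_X|\ge N^{3/4}$.*

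*Proof of Claim.* In one trial, draw $4k+8$ vertices of $Q$ independently and uniformly, and let $U\subseteq P$ be their common neighborhood. By convexity,

$$\mathbb E|U|=\sum_{u\in P}\Big(\frac{\deg u}{N}\Big)^{4k+8}\ge N\cdot N^{-(4k+8)/(8k+16)}=\sqrt N.$$

Since $|U|\le N$, we have $|U|\ge\sqrt N/2\ge h+1$ with probability at least $1/(2\sqrt N)$.

Call a nonempty set $X\subseteq P$ *bad* if $|X|\le k$ and $|Q_X|<N^{3/4}$. There are at most $N^k$ bad sets. Each lies in $U$ with probability at most $(N^{-1/4})^{4k+8}=N^{-k-2}$. So $U$ contains a bad set with probability at most $N^{-2}$.

Run $N$ trials, and take $h+1$ vertices from the first set $U$ that is large enough. If there is none, choose arbitrarily. The probability of failure is at most $e^{-\sqrt N/2}+1/N<0.05$. ∎

Name the chosen vertices $1,\dots,h$ and $z$. Next we color the tests. The set of colors is $C=\{0\}\cup\{v',v'':v\in[h]\}$, with weights

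$$w(0)=2h-2k-1,\qquad w(v')=-2,\qquad w(v'')=2k+2.$$

Put $W=\sum_{c\in C}|w(c)|$. As $k+1\le h$ and $h\ge2$, we have $W\le4h+2h^2\le4h^2$.

Independently for each $t\in Q$, draw a color $\chi(t)$, taking $c$ with probability $|w(c)|/W$. Let $\sigma(t)\in\{-1,1\}$ be the sign of $w(\chi(t))$. We extend $w$ and $\sigma$ to sets by summation. Let $\Delta=\lceil3\sqrt{hN}\,\rceil$.

**Claim 13.** *With probability at least $0.95$, all $X\subseteq[h]$ and $C'\subseteq C$ satisfy*

$$\Big|\,\sigma\big(\{t\in Q_X:\chi(t)\in C'\}\big)-\frac{|Q_X|}{W}\,w(C')\Big|\le\Delta.$$

*Proof of Claim.* Fix $X$ and $C'$. The first term is a sum of $|Q_X|\le N$ independent variables in $[-1,1]$, each with mean $w(C')/W$. By Hoeffding's inequality, the bound fails with probability at most $2e^{-\Delta^2/(2N)}\le2e^{-9h/2}$. There are $2^{3h+1}$ pairs $(X,C')$. The total probability of failure is therefore at most $4(8e^{-9/2})^h\le4\cdot10^{-h}<0.05$. ∎

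We now define $\mathcal I$. Its algorithms are $[h]\cup\{z\}$ and its tests are $Q$. The algorithm $z$ solves every test. An algorithm $u\in[h]$ solves $t$ exactly when at least one of the following holds:

- $ut$ is not an edge of $B$;
- $\chi(t)=u'$;
- $\chi(t)=v''$, where $v=u$ or $uv\in E(H)$.

Thus $G_{\mathcal I}$ is a subgraph of $B$. For $u\in[h]$, set $\mathrm{cost}(u,t)=1$ if $\sigma(t)=-1$ and $u$ solves $t$. Set $\mathrm{cost}(z,t)=1$ if $\sigma(t)=1$. All other costs are 0. Let $N^-$ be the number of tests with $\sigma(t)=-1$, and put $\theta=N^--\Delta$.

**Claim 14.** $\mathrm{opt}(\mathcal I)=N^-+\min_{X\subseteq[h]}\sigma(R(X))$.

*Proof of Claim.* Given a valid schedule, let $X$ be the set of algorithms before $z$, or the set of all its algorithms if $z$ is absent. The tests on which $z$ runs are exactly those of $R(X)$; this set is empty if $z$ is absent.

A test of negative sign pays 1 if it lies outside $R(X)$, and 0 otherwise. A test of positive sign pays 1 if it lies in $R(X)$, and 0 otherwise. The total is $N^-+\sigma(R(X))$. Every $X\subseteq[h]$ arises in this way, from a schedule that lists $X$ and then $z$. ∎

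Assume that the events of Claims 12 and 13 both occur. This has probability at least $9/10$, and neither event involves $H$.

For $X\subseteq[h]$, let $Z_X$ be the set of vertices of $H$ not dominated by $X$, and put

$$C_X=\{0\}\cup\{v':v\notin X\}\cup\{v'':v\in Z_X\}.$$

By construction, $R(X)=\{t\in Q_X:\chi(t)\in C_X\}$. Also,

$$w(C_X)=2|X|-2k-1+(2k+2)|Z_X|.$$

So $w(C_X)\le-1$ if $X$ is a dominating set of size at most $k$, and $w(C_X)\ge1$ otherwise.

If $H$ has no dominating set of size at most $k$, Claim 13 gives $\sigma(R(X))\ge-\Delta$ for every $X$. By Claim 14, $\mathrm{opt}(\mathcal I)\ge\theta$.

If $X$ is a dominating set of size at most $k$, then Claim 12 and the inequality $N^{1/4}\ge64h^3$ give

$$\frac{|Q_X|}{W}\ge\frac{N^{3/4}}{4h^2}\ge16h\sqrt N>2\Delta.$$

Hence $\sigma(R(X))<-2\Delta+\Delta=-\Delta$ by Claim 13, and $\mathrm{opt}(\mathcal I)<\theta$ by Claim 14. This proves Lemma 11. ∎

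*Proof of Theorem 10.* Suppose (b) holds. We may take $g$ to be nondecreasing, with positive integer values. Let $b=\lceil1/\delta\rceil$. By monotonicity, every $\nu$-vertex subgraph of $G$ has at most $g(p(G))\,\nu^{2-1/b}$ edges. Lemma 8 gives $\kappa_b(G)\le(4g(p(G)))^b$, which is (c). Theorem 6 shows that (c) implies (a).

Now suppose that (a) holds with running time $f(p)\,|\mathcal I|^a$, where $a\ge1$, and that (b) fails. Fix any $k$ and put $\delta=1/(8k+16)$.

We first find hosts. There is a value $j$ such that the ratio $|E(G)|/|V(G)|^{2-\delta}$ is unbounded on the graphs with $p(G)=j$. Otherwise, bounds on these ratios would define a function $g$ satisfying (b).

Take a graph with $p(G)=j$ and ratio at least $L\ge1$, and let its sides have sizes $M\ge N$. Its density is at least $LM^{1-\delta}/N\ge LN^{-\delta}$. Balancing gives a subgraph $B$ with $N$ vertices on each side, density at least $LN^{-\delta}$, and $p(B)\le j$. Since a density is at most 1, we also have $N\ge L^{1/\delta}$. Letting $L$ grow, we obtain for infinitely many $N$ a host $B$ with at least $N^{2-\delta}$ edges and $p(B)\le j$.

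For each large such $N$, let $h=\lfloor N^{1/12}/4\rfloor$. Then $k<h$ and $(4h)^{12}\le N\le(8h)^{12}$. Fix $B$, together with a successful choice of vertices and colors in Lemma 11. These data have $h^{\mathcal O(1)}$ bits. Using them, we transform any $h$-vertex graph $H$ deterministically into an equivalent pair $(\mathcal I,\theta)$ in time $h^{\mathcal O(1)}$. Both exponents are absolute constants.

By monotonicity, $p(G_{\mathcal I})\le j$. The algorithm in (a) thus computes $\mathrm{opt}(\mathcal I)$ in time $\max_{i\le j}f(i)\cdot h^{\mathcal O(a)}$, and the first factor is at most $h$ once $h$ is large. Convert the whole computation into a circuit, with the fixed data built in.

We conclude that, for infinitely many $h$, a circuit of size $h^{a'}$ decides whether an $h$-vertex graph has a dominating set of size at most $k$. Here $a'$ depends only on $a$. Since $k$ was arbitrary, this contradicts Hypothesis DS. ∎

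When the hosts can be generated efficiently, uniform assumptions suffice. Random hosts show that the excluded graph in Corollary 9 is needed, and that the exponent in Theorem 6 must grow linearly with $b$.

**Corollary 15.** CPS[*failure biclique number*] *is W[2]-hard under bounded-error randomized FPT-reductions. Under randomized ETH, no algorithm solves CPS in time $f(b,\kappa_b)\cdot|\mathcal I|^{o(b)}$ for all $b$, with $f$ computable.*

*Proof.* Let $(H,k)$ be an instance of DOMINATING SET with $h>k\ge1$ vertices. Put

$$b=16k+32,\qquad M=36\big\lceil(4h)^{12/b}\big\rceil,\qquad N=M^b.$$

Then $(4h)^{12}\le N\le72^b(4h)^{12}$. Let $B$ have $N$ vertices on each side, and include each edge independently with probability $2/M^2$. By Chebyshev's inequality, $B$ has at least $N^2/M^2=N^{2-1/(8k+16)}$ edges, except with probability at most $2M^2/N^2$.

If $\kappa_b(B)>6b$, then some sets $X,Y$ of a common size $s>6b$ span more than $y_s=s^2(6b/s)^{1/b}$ edges. Note that $y_s\ge6bs$. For fixed $X,Y$, the expected number of edges is $\mu=2s^2/M^2$. Since $s\le M^b$ and $M\ge36$,

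$$e\mu/y_s\le2e/M\le M^{-1/2}.$$

By the Chernoff bound, this pair spans more than $y_s$ edges with probability at most $(e\mu/y_s)^{y_s}\le M^{-3bs}=N^{-3s}$. There are at most $N^{2s}$ pairs of size $s$. Summing over $s$ gives $\Pr[\kappa_b(B)>6b]\le2/N$.

Apply Lemma 11 to $B$. In time $2^{\mathcal O(k)}h^{\mathcal O(1)}$, and with probability at least $2/3$, we obtain an equivalent instance with $\beta\le\kappa_b\le6b=\mathcal O(k)$. This proves the first statement.

An algorithm as in the second statement, stopped at its time bound for $\kappa_b\le6b$, would solve DOMINATING SET in randomized time $f'(k)\,h^{o(k)}$. By the reduction of Chen et al. [3], this would refute randomized ETH. ∎

### 5.2 Using the Success Graph

Eiben et al. [7] proved tractability for the success cover number and NP-hardness for bounded success degrees. Among monotone parameters of the success graph, their positive result cannot be extended.

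**Theorem 16.** *Let $p$ be a monotone parameter of the success graph. If $\mathrm{cov}_s\le g(p)$ for some function $g$, then CPS can be solved in time $\mathcal O^*(2^{g(p)})$. Otherwise there is a constant $j$ such that CPS is NP-hard on the instances with $p\le j$.*

*Proof.* The first part follows from Proposition 4. In the other case, there is a $j$ such that the graphs with $p\le j$ have unbounded vertex cover number. These graphs contain arbitrarily large matchings. By monotonicity, every graph that consists of a perfect matching has $p\le j$.

We reduce from the NP-hard problem FEEDBACK ARC SET [15]. Given a loopless digraph on $[h]$, create algorithms $\alpha_1,\dots,\alpha_h$ and tests $t_1,\dots,t_h$, where $\alpha_u$ solves only $t_u$. Set $\mathrm{cost}(\alpha_u,t_v)=1$ if $(v,u)$ is an arc, and 0 otherwise. The success graph is a perfect matching, and the valid schedules are the permutations of all the algorithms. The cost of a schedule is the number of arcs $(v,u)$ with $u$ placed before $v$. The minimum of this number is the size of a smallest feedback arc set. ∎

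## 6 Conclusion

Treewidth can be replaced in the theorem of Eiben et al. by any monotone parameter that keeps the number of failures a fixed power below quadratic. Under Hypothesis DS, these are the only monotone parameters that can replace it. One dynamic program covers every tractable case of Theorems 10 and 16, and its base 2 for treewidth and degeneracy is optimal under SETH.

Two questions remain. First, our hardness proofs use both the costs 0 and 1, so the boundary for unit costs may lie elsewhere. Second, Lemma 11 deletes edges, and so it does not classify parameters that are monotone only under vertex deletion. For those parameters, is CPS tractable exactly when the number of residual sets has a fixed-parameter bound?
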